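# Fair Division for 'At Most One' Preferences Is PPAD-Hard at Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Course seats and other scarce items often have to be divided without money among people who want at most one (AMO) of each. Competitive equilibrium from equal incomes (CEEI) gives an envy-free and Pareto optimal division, but is hard to compute in general. Kroer and Peysakhovich showed that a convex program approximates CEEI in large markets with low rank valuations and bounded supplies. We show that low rank is not enough when supplies grow with the population, as they do in course allocation. Finding any allocation that is envy-free and Pareto optimal, even up to inverse polynomial error, is PPAD-hard for valuations of rank two. This holds with only three distinct item vectors and with all values within a factor $1+\epsilon$ of each other. For such nearly identical valuations we determine the exponent of the attainable accuracy: one linear program gives an $O(\epsilon^2)$-approximate CEEI, while error $\epsilon^{2+c}$ is PPAD-hard for every $c>0$. Constant error is attainable in polynomial time when the rank and the ratio between values are fixed. The hardness extends to indivisible items and envy-freeness up to one item.

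## 1 Introduction

A university that assigns course seats would like an outcome in which no student envies another and no reassignment helps everyone. It also has to compute that outcome. Students have no use for a second seat in the same course, so the simplest realistic model has additive preferences, allows lotteries, and gives each individual at most one of every item. In this paper we ask whether low rank structure in the valuations makes this problem tractable.

The standard solution is CEEI (Varian 1974; Budish 2011). Everyone receives the same budget of artificial currency and buys a favorite bundle at market clearing prices. Without the AMO constraint, a CEEI is found by maximizing Nash welfare, which is a convex program (Eisenberg and Gale 1959). With the constraint, the two solutions differ.

Kroer and Peysakhovich (2019) showed that they approach each other when every individual has many approximate twins. This happens in large low rank markets in which each item has constant supply. Their course allocation data has many seats per course, and there the prices from the convex program left about 20% regret. They asked which preference classes admit scalable CEEI computation and how low rank can be exploited further. One might hope for a different algorithm that handles low rank markets at all supplies. Failing that, one might hope to obtain envy-freeness and Pareto optimality without an equilibrium.

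Our main contribution is to show that both hopes fail at the first nontrivial rank. **Finding an envy-free and Pareto optimal AMO allocation is PPAD-hard at rank two**, even with inverse polynomial error in both properties. In the hard markets a single number describes each individual, and items come in three kinds. Items of one kind have the same value and differ only in supply. The supplies grow in proportion to the population, so there is no conflict with the earlier result.

We then show that the accuracy in this theorem is close to the limit of what can be hard. If all individuals agree on every value up to a factor $1+\epsilon$, one linear program gives an $O(\epsilon^2)$-approximate CEEI, and our hardness result shows that the exponent 2 is optimal. If the rank and the ratio between values are fixed, any constant error can be reached in polynomial time.

## 2 Related Work

Equilibrium computation is PPAD-hard for separable piecewise linear concave utilities (Chen and Teng 2009), for linear utilities with a cap on each item (Bei et al. 2016), and for approximate CEEI with general preferences (Othman et al. 2016). Recent work proves hardness for capped linear utilities with equal budgets, including at constant market clearing error (Deligkas et al. 2026; arXiv:2612.38021). These results put no bound on the rank, and they ask for an equilibrium. On the positive side, equilibria can be computed for a fixed number of items or, with separable utilities, of individuals (Devanur and Kannan 2008). Nash welfare always gives a 2-approximate equilibrium (Garg et al. 2025).

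Tröbst and Vazirani (2024) proved that envy-free and Pareto optimal lotteries are PPAD-hard to find in matching markets of unrestricted rank. We borrow their idea of adding interpolating individuals to force equal incomes, which is a finite version of a continuum theorem (Zhou 1992). For indivisible goods with copies, arXiv:2612.40895 shows that envy-freeness up to one item together with fractional Pareto optimality is PPAD-complete. Our indivisible hardness result holds at rank two and asks only for ordinary Pareto optimality.

Low rank has been used to compress linear markets (Kroer et al. 2019), and Kroer, Mehta and Nan (2026) give an algorithm for linear chores markets of rank two. Bimatrix games are tractable at rank one (Adsul et al. 2011) and PPAD-hard at rank three (Mehta 2014). Mehta's reduction goes through two-dimensional fixed points. Ours encodes an arbitrary symmetric game in the income effects of a market.

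## 3 Theory

There are $N$ **individuals** and $M$ **items**. Item $j$ has an integer supply $0<s_j<N$ and is worth $v_{ij}>0$ to individual $i$. An **allocation** is a matrix $x\in[0,1]^{N\times M}$ with $\sum_i x_{ij}\le s_j$ for all $j$. It gives $i$ the utility $v_i\cdot x_i$. The **rank** of the market is the rank of the matrix $v$. For prices $p\ge0$, let
$$\bar U_i(p)=\max\{v_i\cdot y: y\in[0,1]^M,\ p\cdot y\le1\}.$$

**Definition 1.** An allocation $x$ is **$\delta$-envy-free** if $v_i\cdot x_i\ge(1-\delta)\,v_i\cdot x_k$ for all $i,k$. It is **$\delta$-Pareto optimal** if no allocation $y$ has $(1-\delta)\,v_i\cdot y_i>v_i\cdot x_i$ for every $i$.

**Definition 2.** An allocation $x$ and prices $p\ge0$ with $p\cdot s\le N$ form a **$\delta$-approximate CEEI** if $p\cdot x_i\le1$ and $v_i\cdot x_i\ge(1-\delta)\bar U_i(p)$ for all $i$.

A $\delta$-approximate CEEI is $\delta$-envy-free because everyone can afford everyone else's bundle. It is $\delta$-Pareto optimal because the bundles of a dominating allocation would each cost more than 1. An exact CEEI exists by the usual fixed point argument (Debreu 1959). Hardness for Definition 1 therefore implies hardness for approximate and exact CEEI.

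### 3.1 Rank Two Markets

At rank one all valuations are proportional and equal division is a CEEI. One more dimension is enough for hardness.

**Theorem 1.** *Fix $c\in(0,1)$. Given an AMO market of rank two and a number $\epsilon$ such that all values are within a factor $1+\epsilon$ of each other, it is PPAD-hard to find an allocation that is $\epsilon^{2+c}$-envy-free and $\epsilon^{2+c}$-Pareto optimal. This holds even if:*

1. *$v_{ij}=\theta_i\cdot\psi_j$ with $\theta_i\in\mathbb R^2_+$ and $\psi_j\in\{(1,0),(0,1),(\frac12,\frac12)\}$;*
2. *every individual has at least $N^{1-c}$ exact twins;*
3. *the permitted error $\epsilon^{2+c}$ is at least $N^{-c}$.*

The proof is in Appendix A. We give the intuition here.

Individuals have a type $t$ on a line. There are *rising* items worth $1+\gamma t$, *falling* items worth $1-\gamma t$, and $n$ *flat* items worth 1. Each type that matters is marginal on one class of rising items, one class of falling items, and one flat item. The flat item defines its *group*.

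Being marginal ties prices together, which leaves one price level $\alpha_g$ for each group $g$. The flat items must be priced in order, and neighboring types cannot face very different levels. These conditions say that
$$\alpha_1\le\alpha_2\le\dots\le\alpha_n\le\alpha_1+1 .$$
The $n$ slacks sum to 1, so they form a mixed strategy.

The AMO constraint supplies the payoffs. Everyone to the right of a type holds all of its rising items, and everyone to the left holds all of its falling items. If the two classes have equal size, a change in their price level costs both sides about the same. Otherwise it costs one side more. By placing a type between two opposite imbalances, we can charge that type alone any integer multiple of the difference between two levels.

A group that overspends has to pass items to the preceding group in cyclic order, and it can do so only if the slack between them is zero. This is the complementarity condition of a symmetric Nash equilibrium. Finally, a thin population of intermediate types forces every envy-free and Pareto optimal allocation to have nearly equal incomes.

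### 3.2 Markets of Twins

Kroer and Peysakhovich bound the regret of the Nash welfare solution by a quantity linear in the distance between twins. When all individuals are twins of one another, a different program does quadratically better.

**Theorem 2.** *Consider an AMO market of any rank in which $v_{ij}\le(1+\epsilon)v_{kj}$ for all $i,k,j$, where $\epsilon\le1/3$. A $22\epsilon^2$-approximate CEEI can be computed by solving one linear program.*

The program gives everyone the same amount of common value and distributes it efficiently. Its dual prices leave budgets unequal by $O(\epsilon)$. We repair the budgets by moving an $O(\epsilon)$ share of the items, at a loss of $O(\epsilon)$ per unit moved.

The markets of Theorem 1 satisfy the hypothesis of Theorem 2. So the exponent 2 cannot be improved unless PPAD is solvable in polynomial time.

### 3.3 Constant Error

Low rank does help when the permitted error is constant.

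**Theorem 3.** *For fixed $d$, $\rho$ and $\delta\in(0,1)$, a $\delta$-envy-free and $\delta$-Pareto optimal allocation can be found in polynomial time in AMO markets of rank at most $d$ with values in $[1,\rho]$.*

The proof combines two familiar ideas: merging similar individuals (Kroer et al. 2019), and searching over welfare weights for a fixed number of individuals (Caragiannis et al. 2024). The exponent of its running time is $(\rho/\delta)^{O(d)}$. By Theorem 1, no algorithm is also polynomial in $1/\delta$, even for $d=2$, unless PPAD is solvable in polynomial time.

### 3.4 Generality of these Results

AMO preferences are a special case of the constraint groups of Kroer and Peysakhovich, so Theorem 1 applies to that model too. It also does not depend on allowing lotteries.

**Corollary 1.** *Fix an integer $\kappa\ge1$. In AMO markets of rank two with indivisible items, it is PPAD-hard to find an allocation that is envy-free up to $\kappa$ items and Pareto optimal among integral allocations.*

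Such allocations exist for the supplies that we use, by the result of arXiv:2612.40895 cited above. Drawing the individuals at random does not remove the hardness either.

**Corollary 2.** *Suppose a polynomial time algorithm solves the problem of Theorem 1 with probability at least $2/3$ whenever the vectors $\theta_i$ are drawn independently from a given piecewise constant density on a line segment, for any items and supplies. Then every problem in PPAD has a randomized polynomial time algorithm.*

The main restriction in all of these hardness results is that supplies are large. We prove no hardness for markets in which every supply is bounded by a constant.

## 4 Conclusion

For AMO preferences with large supplies, a one-dimensional population and three kinds of items can simulate an arbitrary symmetric game. Low rank alone therefore does not make envy-free and efficient allocation tractable at high accuracy.

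Several questions remain. Are two kinds of items enough for hardness? What is the best exponent in Theorem 2 if each individual only has many twins, without all individuals being twins of one another? Can an exact CEEI be computed efficiently in random low rank markets with constant supplies?

## A Rank Two Markets that Encode Games

Let $n\ge4$ and let $A$ be an $n\times n$ matrix with entries in $\{0,\dots,32n\}$. A **solution** of $A$ is a probability vector $\pi$ with
$$\max_g(A\pi)_g-\pi\cdot A\pi\le1 .$$
We build a market from $A$ and prove a decoding theorem that implies Theorem 1 and both corollaries.

**Parameters.** Let
$$\eta=n^{-C},\qquad \gamma=\eta^r,\qquad \delta=\gamma^2\eta^3,$$
where $C$ and $r\ge2$ are integer constants. Let $L\ge1/\delta$ be a power of $n$ with constant exponent. We write $O^*(z)$ for a quantity of absolute value at most $n^{C_0}z$, where $C_0$ is an absolute constant that does not depend on $C$, $r$ or $L$. For vectors the bound is coordinatewise. We take $C$ large compared with all such constants.

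**Levels.** For $\alpha\in\mathbb R^n$ define
$$\pi_1(\alpha)=1+\alpha_1-\alpha_n,\qquad \pi_g(\alpha)=\alpha_g-\alpha_{g-1}\quad(g\ge2).$$
This is a probability vector exactly when $\alpha_1\le\dots\le\alpha_n\le\alpha_1+1$. With indices taken cyclically, put
$$\Phi_g(\alpha)=(A\pi(\alpha))_{g+1}-(A\pi(\alpha))_g .$$
This function is affine, has integer coefficients, and is unchanged when a constant is added to all $\alpha_h$. So, with $m=3(n-1)$, there are integers $b_g$ and $a_{gh}$ of size $O(n)$ such that
$$\Phi_g(\alpha)=b_g+\sum_{h\ne g}a_{gh}(\alpha_h-\alpha_g)+m\sum_{h<g}(\alpha_h-\alpha_g).\tag{1}$$

**Core types.** Let $T=3n(n-1)$. Split the *core types* $k=1,\dots,T$ into consecutive triples, one for each ordered pair $(g,h)$ with $g\ne h$. Each core type has a group $g_k$ and an offset $d_k$. In the triple for $(g,h)$,
$$\text{the groups are }(h,\ g,\ h)\quad\text{and the offsets are }(a_{gh},\ 0,\ -a_{gh}).$$
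Every group contains $m$ core types, and $\sum_kd_k=0$.

**Items.** An individual of type $t\in[1,T]$ has $\theta=(1+\gamma t,1-\gamma t)$. Let $H=4(n+\max|a_{gh}|)$. The items form the following classes.

| Class $j$ | Number of items $w_j$ | Vector $\psi$ | Value to type $t$ |
|---|---|---|---|
| $R_k$, for $k\le T$ | $H+d_k$ | $(1,0)$ | $1+\gamma t$ |
| $F_k$, for $k\le T$ | $H$ | $(0,1)$ | $1-\gamma t$ |
| $W_g$, for $g\le n$ | $1$ | $(\frac12,\frac12)$ | $1$ |

There are $M=2HT+n$ items. We record a bundle by its quantity from each class, so it is a point of $Y=\prod_j[0,w_j]$. We write $|y|$ for its total quantity and $v_t$ for the vector of values per unit. Then $v_t\cdot y=|y|+O^*(\gamma)$ for all $y\in Y$, and $v_t\cdot w=M$.

**Reference prices and bundles.** For $\alpha\in\mathbb R^n$ define multipliers and prices
$$\beta^\alpha_k=1+\gamma\alpha_{g_k},\qquad p^\alpha(W_g)=1+\gamma\alpha_g,$$
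$$p^\alpha(R_k)=\beta_k^\alpha(1+\gamma k),\qquad p^\alpha(F_k)=\beta^\alpha_k(1-\gamma k).$$
The *reference bundle* $x_k^*$ of core type $k$ consists of:

- all of $R_i$ for $i<k$, all of $F_i$ for $i>k$, and all of $W_h$ for $h<g_k$;
- half of $W_{g_k}$;
- a quantity $\rho_k$ of each of $R_k$ and $F_k$.

The number $\rho_k$ is determined by
$$p^0\cdot x_k^*=HT+\gamma\, b_{g_k}/m.\tag{2}$$

**Population and supplies.** The types form the grid $\{1,1+\eta,1+2\eta,\dots,T\}$. There are $L$ individuals of each integer type and $\gamma\eta^2L$ of every other type. Let $N$ be the total. With $S=\sum_kx_k^*$, each item of class $j$ has supply $s_j=\lfloor LS_j/w_j\rfloor$. Lemma 2(a) below gives $\frac12\le S_j\le Tw_j-\frac12$, so $0<s_j<N$.

Let $\Delta=10M\delta$. Call an allocation **good** if nobody envies anybody by more than $\Delta$, and no allocation raises every individual's utility by $\Delta$ or more.

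**Theorem 4 (Good allocations solve the game).** *From any good allocation, a solution of $A$ can be computed in polynomial time. This remains true if the number of individuals of each type is changed by a factor within $1\pm\delta$, with $N$ and the supplies unchanged.*

### A.1 Helper lemmas

The first lemma is the standard symmetrization of a bimatrix game.

**Lemma 1.** *Finding a solution of $A$ is PPAD-hard.*

*Proof.* Chen, Deng and Teng (2009) show that it is PPAD-hard to find mixed strategies with regret at most $1/\ell$ for both players in an $\ell\times\ell$ game $(P,Q)$ with payoffs in $[0,1]$. Round the payoffs down to multiples of $1/(4\ell)$. This changes each regret by at most $1/(4\ell)$. With $\mathbf 1$ the all-ones matrix, let $n=2\ell$ and
$$A=32\ell A',\qquad A'=\begin{pmatrix}0&\mathbf 1+P\\ \mathbf 1+Q^\top&0\end{pmatrix}.$$
Write a solution as $\pi=(a\,y,\ b\,z)$, where $y,z$ are probability vectors and $a+b=1$. Its regret in $A'$ is at most $1/(32\ell)$.

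We have $\max_g(A'\pi)_g\ge\frac12$ and $\pi\cdot A'\pi\le4ab$, so $ab\ge\frac1{16}$. The maximum is at least $a$ times the best payoff in the first block plus $b$ times the best payoff in the second. Hence the regret of $\pi$ is at least $ab$ times the sum of the two players' regrets at $(y,z)$. Each of those is therefore at most $1/(2\ell)$ in the rounded game, and at most $1/\ell$ in the original one. ∎

Next we show that the reference prices support the reference bundles, and that the cost of those bundles encodes $A$.

**Lemma 2.**

*(a) The quantities of $R_k$, $F_k$ and $W_{g_k}$ in $x_k^*$ are at least $\frac12$ away from both $0$ and the class size. Also $|x_k^*|=HT+O^*(\gamma)$.*

*(b) If $\alpha_1\le\dots\le\alpha_n\le\alpha_1+1-\eta$ and all $|\alpha_g|\le2$, then $x_k^*$ maximizes $(\beta_k^\alpha v_k-p^\alpha)\cdot y$ over $y\in Y$, for every core type $k$.*

*(c) If all $|\alpha_g|\le2$, then*
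$$p^\alpha\cdot x_k^*=K(\alpha)+\gamma e_k(\alpha)+O^*(\gamma^2),$$
*where $K(\alpha)$ does not depend on $k$, and $\sum_{k:\,g_k=g}e_k(\alpha)=\Phi_g(\alpha)$ for every $g$.*

*Proof.* (a) All coordinates of $p^0$ are $1+O^*(\gamma)$, and $p^0(R_k)+p^0(F_k)=2$. Solving (2) gives
$$2\rho_k=H-\sum_{i<k}d_i-(g_k-1)-\tfrac12+O^*(\gamma).\tag{3}$$
The sum $\sum_{i<k}d_i$ is either $0$ or one of the $a_{gh}$. So $|2\rho_k-H|\le H/4$, that is, $\rho_k\in[3H/8,5H/8]$. Both classes have size at least $3H/4$, and $H\ge16$. The quantity of $W_{g_k}$ is $\frac12$ by definition. The estimate for $|x_k^*|$ follows from (2).

(b) We check the sign of each coordinate of $\beta_k^\alpha v_k-p^\alpha$. At $W_h$ it is $\gamma(\alpha_{g_k}-\alpha_h)$, which has the required sign. At $R_k$ and $F_k$ it is zero. At $R_i$ and $F_i$ with $i\neq k$ it is
$$\gamma\big(\alpha_{g_k}-\alpha_{g_i}\pm(k-i)\big)\pm\gamma^2\big(k\alpha_{g_k}-i\alpha_{g_i}\big),$$
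with plus signs for $R_i$ and minus signs for $F_i$. The first term has the sign of $\pm(k-i)$ and absolute value at least $\gamma\eta$. The second has absolute value at most $4T\gamma^2<\gamma\eta$. So the coordinate is positive for the classes that $k$ holds in full and negative for the others.

(c) By the definition of $p^\alpha$, the difference $(p^\alpha-p^0)\cdot x_k^*/\gamma$ equals
$$\sum_{i<k}(H+d_i)\alpha_{g_i}+\sum_{i>k}H\alpha_{g_i}+2\rho_k\alpha_{g_k}+\sum_{h<g_k}\alpha_h+\tfrac12\alpha_{g_k}+O^*(\gamma).$$
Substituting (3) and using (2) gives the stated formula, with $K(\alpha)=HT+\gamma H\sum_i\alpha_{g_i}$ and
$$e_k(\alpha)=\frac{b_{g_k}}m+\sum_{i<k}d_i(\alpha_{g_i}-\alpha_{g_k})+\sum_{h<g_k}(\alpha_h-\alpha_{g_k}).$$
Every triple that lies wholly before $k$ contributes zero to the middle sum. So in the triple for $(g,h)$, the middle sum is $0$ for the first type, $a_{gh}(\alpha_h-\alpha_g)$ for the second, and $0$ for the third. Adding over the $m$ types of group $g$ gives (1). ∎

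The third lemma extracts an approximate equilibrium with equal incomes from a good allocation.

**Lemma 3.** *From a good allocation we can compute in polynomial time bundles $x_1,\dots,x_T\in Y$ and prices $p\ge0$ with $\max_jp_j=1$ that have the following properties. There are multipliers $\beta_k\in[0,3]$ and a number $I$ such that, writing $\sigma_k=\beta_kv_k-p$, every core type $k$ satisfies:*

*(a) $v_k\cdot x_k=HT+O^*(\gamma)$;*

*(b) $\max_{y\in Y}\sigma_k\cdot y-\sigma_k\cdot x_k=O^*(\delta)$;*

*(c) $p\cdot x_k=I+O^*(\gamma\eta)$.*

*In addition:*

*(d) $\xi:=\sum_k(x_k^*-x_k)$ equals $U+O^*(\gamma\eta)$ for a vector $U\ge0$ with $|U|=O^*(\gamma)$ and $p\cdot U=O^*(\delta)$.*

*Proof.* Let $\mu_t$ be the number of individuals of type $t$ divided by $L$. Let $x_t\in Y$ be their average bundle, and let $u_t=v_t\cdot x_t$. Put $\tilde S_j=w_js_j/L$, so that $\tilde S=S+O^*(\delta)$. The unallocated supply is
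$$U=\tilde S-\sum_t\mu_tx_t\ge0 .$$
Integer types have $\mu_t=1+O(\delta)$, and the other types have total weight $O^*(\gamma\eta)$. Hence $\xi=U+O^*(\gamma\eta)$.

Averaging the envy inequalities gives
$$v_t\cdot x_{t'}\le u_t+\Delta\quad\text{for all }t,t'.\tag{4}$$
They also show that no individual of type $t$ has utility above $u_t+\Delta$. Since the allocation is good,
$$\text{no bundles }y_t\in Y\text{ satisfy }\sum_t\mu_ty_t\le\tilde S\text{ and }v_t\cdot y_t\ge u_t+2\Delta\text{ for all }t.\tag{5}$$

*Utilities.* By (4), the quantities $|x_t|$ differ from each other by $O^*(\gamma)$. Equal division gives everyone the quantity $HT+O^*(\gamma)$. By feasibility, some $|x_t|$ is at most that quantity. By (5), some $|x_t|$ is at least that quantity minus $O^*(\gamma)$. So $u_t=HT+O^*(\gamma)$ for all $t$, which proves (a), and $|U|=O^*(\gamma)$. In particular $M-u_t\ge M/3$, so every type is far from satiated.

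*Prices.* The set
$$\Big\{\sum_t\mu_ty_t:\ y_t\in Y,\ v_t\cdot y_t\ge u_t+2\Delta\Big\}$$
is nonempty, compact and convex. By (5) it is disjoint from $\{y:y\le\tilde S\}$. So some nonzero $p\ge0$ satisfies $p\cdot y\ge p\cdot\tilde S$ on the whole set. After dualizing the minimization over the $y_t$, finding such a $p$ is a linear program. Scale it so that $\max_jp_j=1$.

Define the minimum expenditure and the waste of type $t$ by
$$E_t=\min\{p\cdot y:y\in Y,\ v_t\cdot y\ge u_t\},\qquad\omega_t=p\cdot x_t-E_t\ge0 .$$
Prices are at most 1 and values are at least $\frac12$. So the utility of any bundle can be raised, up to satiation, at a cost of at most 2 per unit of utility. Applying this to the cheapest bundles gives $\sum_t\mu_t(E_t+4\Delta)\ge p\cdot\tilde S$. Equivalently,
$$\sum_t\mu_t\omega_t+p\cdot U\le4\Delta\sum_t\mu_t=O^*(\delta).\tag{6}$$
This completes (d). It also gives $\omega_k=O^*(\delta)$ for core types, and $\sum_t\omega_t=O^*(\delta/(\gamma\eta^2))=O^*(\gamma\eta)$.

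*Multipliers.* By linear programming duality there is $\beta_k\ge0$ with
$$E_k=\min_{y\in Y}\big[p\cdot y-\beta_k(v_k\cdot y-u_k)\big].$$
Taking $y=w$ gives $0\le M-\beta_kM/3$, so $\beta_k\le3$. Rearranging the identity gives $\max_y\sigma_k\cdot y=\sigma_k\cdot x_k+\omega_k$, which proves (b).

*Incomes.* Let $t$ and $t'=t+\eta$ be neighboring types, and put $z_t=(v_{t'}-v_t)\cdot(x_{t'}-x_t)$. Then
$$z_t=(u_t-v_t\cdot x_{t'})+(u_{t'}-v_{t'}\cdot x_t).$$
By (4), both terms are at least $-\Delta$. So the positive part of each is at most $z_t+3\Delta$.

Type $t$ can reach utility $u_t$ by buying $x_{t'}$ and topping it up, and the same holds with the roles reversed. Therefore
$$|E_t-E_{t'}|\le\omega_t+\omega_{t'}+2z_t+6\Delta .$$
The vector $v_{t'}-v_t$ is the same for all neighbors, and its entries are $0$ or $\pm\gamma\eta$. So $\sum_tz_t$ telescopes to $O^*(\gamma\eta)$. There are fewer than $T/\eta$ neighboring pairs. Summing the displayed inequality shows that all $E_t$ agree up to $O^*(\gamma\eta)$. Since $p\cdot x_k=E_k+\omega_k$, this proves (c). ∎

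### A.2 Proof of Theorem 4

Take $x_k$, $p$, $\beta_k$, $\sigma_k$ and $\xi$ from Lemma 3. Define
$$D_k=v_k\cdot(x_k-x_k^*),\qquad\Gamma_k=\max_{y\in Y}\sigma_k\cdot y-\sigma_k\cdot x_k^*\ge0,\qquad\Gamma=\sum_k\Gamma_k .$$
Lemmas 2(a) and 3(a) give $D_k=O^*(\gamma)$.

**Step 1: a comparison inequality.** Let $\alpha'$ satisfy the hypothesis of Lemma 2(b), and put $\sigma'_k=\beta_k^{\alpha'}v_k-p^{\alpha'}$. Then $\sigma_k'\cdot(x_k-x_k^*)\le0$. By Lemma 3(b), $\Gamma_k=\sigma_k\cdot(x_k-x_k^*)+O^*(\delta)$. Subtracting and summing over $k$ gives
$$0\le\Gamma\le\sum_k(\beta_k-\beta_k^{\alpha'})D_k+(p-p^{\alpha'})\cdot\xi+O^*(\delta).\tag{7}$$

**Step 2: $\Gamma$ controls the prices.** We have
$$\Gamma_k=\sum_j\big[\sigma_{kj}^+(w_j-x_{kj}^*)+\sigma_{kj}^-x_{kj}^*\big],$$
where $\sigma^\pm$ denote the positive and negative parts. By Lemma 2(a), it follows that $\sigma_{kj}\le2\Gamma$ whenever $x^*_{kj}<w_j$, and $\sigma_{kj}\ge-2\Gamma$ whenever $x_{kj}^*>0$.

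Write $\lambda_g=p(W_g)$. The three classes that $k$ holds in part give
$$|\beta_k-\lambda_{g_k}|\le2\Gamma,\quad|p(R_k)-\beta_k(1+\gamma k)|\le2\Gamma,\quad|p(F_k)-\beta_k(1-\gamma k)|\le2\Gamma.\tag{8}$$
A type in group $g\ge2$ holds $W_{g-1}$, so
$$\lambda_g\ge\lambda_{g-1}-4\Gamma.\tag{9}$$
The triple for $(1,n)$ begins with a type $k$ in group $n$, followed by $k+1$ in group 1. Type $k+1$ holds $R_k$, so $\beta_{k+1}(1+\gamma(k+1))\ge\beta_k(1+\gamma k)-4\Gamma$. Together with (8), this gives
$$\lambda_n\le(1+\gamma)\lambda_1+10\Gamma.\tag{10}$$

**Step 3: the prices are close to reference prices.** Apply (7) with $\alpha'=0$. Since $D_k$ and $\xi$ are $O^*(\gamma)$, we get $\Gamma=O^*(\gamma)$. By (8)–(10), all $\beta_k$ and $p_j$ are then within $O^*(\gamma)$ of each other. The largest price is 1, so all of them equal $1+O^*(\gamma)$.

Applying (7) with $\alpha'=0$ a second time now gives
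$$\Gamma=O^*(\gamma^2).$$
Since all prices are at least $\frac12$, Lemma 3(d) gives $|U|=O^*(\delta)$. Hence $\xi=O^*(\gamma\eta)$.

Divide $p$, $\beta$ and $I$ by $\lambda_1=1+O^*(\gamma)$, so that now $\lambda_1=1$. All the estimates above remain valid. Define
$$\alpha_g=\min\Big\{1,\ \max_{h\le g}\frac{\lambda_h-1}\gamma\Big\}.$$
Then $0=\alpha_1\le\dots\le\alpha_n\le1$, so $\pi=\pi(\alpha)$ is a probability vector. It is computable from $p$ and is our output. By (9) and (10), $\lambda_g=1+\gamma\alpha_g+O^*(\gamma^2)$. By (8),
$$\beta=\beta^\alpha+O^*(\gamma^2),\qquad p=p^\alpha+O^*(\gamma^2).\tag{11}$$

**Step 4: utility changes are income effects.** By the definition of $\sigma_k$,
$$\beta_kD_k=\sigma_k\cdot(x_k-x_k^*)+p\cdot x_k-p\cdot x_k^* .$$
The left side is $D_k+O^*(\gamma^2)$. The first term on the right is $\Gamma_k+O^*(\delta)=O^*(\gamma^2)$. The other two terms are given by Lemma 3(c), and by Lemma 2(c) together with (11). So for a number $I'$ that does not depend on $k$,
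$$D_k=I'-\gamma e_k(\alpha)+O^*(\gamma\eta).\tag{12}$$

**Step 5: no strategy is a profitable deviation.** Fix a strategy $h$. If $h=1$, start from $\alpha'=0$. Otherwise start from $\alpha'_g=0$ for $g<h$ and $\alpha'_g=1-\eta$ for $g\ge h$. In both cases, add a constant from $[-1,1]$ to all coordinates so that $\sum_g\alpha'_g=\sum_g\alpha_g$. Then $\alpha'$ satisfies the hypothesis of Lemma 2(b). The vector $\pi'=\pi(\alpha')$ is a probability vector with weight at least $1-\eta$ on $h$.

Insert (11) and (12) into (7). We have $(p-p^{\alpha'})\cdot\xi=O^*(\gamma^2\eta)$, so
$$0\le\gamma\sum_k(\alpha_{g_k}-\alpha'_{g_k})\big(I'-\gamma e_k(\alpha)\big)+O^*(\gamma^2\eta).$$
The terms with $I'$ cancel, because all groups have $m$ types and $\sum_g(\alpha_g-\alpha_g')=0$. Dividing by $\gamma^2$ and using Lemma 2(c) gives
$$\sum_g(\alpha_g-\alpha'_g)\,\Phi_g(\alpha)\le O^*(\eta).$$
Recall that $\Phi_g(\alpha)=(A\pi)_{g+1}-(A\pi)_g$. Summing by parts around the cycle, the left side equals
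$$\sum_g(A\pi)_g\big[(\alpha'_g-\alpha'_{g-1})-(\alpha_g-\alpha_{g-1})\big]=(\pi'-\pi)\cdot A\pi .$$
Hence $(A\pi)_h-\pi\cdot A\pi\le O^*(\eta)$. This is at most 1 when $C$ is large. Since $h$ was arbitrary, $\pi$ is a solution of $A$. ∎

### A.3 Proof of Theorem 1

The market has size polynomial in $n$, has rank two, and uses the three stated item vectors. Let $\epsilon=\gamma/\eta$. The ratio of any two values is at most $(1+\gamma T)/(1-\gamma T)\le1+\epsilon$.

Choose $r$ with $c(r-1)\ge5$. Then
$$\epsilon^{2+c}=\eta^{(r-1)(2+c)}\le\eta^{2r+3}=\delta .$$
Every type contains at least a $\gamma\eta^2/(2T)$ fraction of the individuals. So properties 2 and 3 hold when $L$ is a large enough power of $n$.

All utilities are below $2M$. Hence a $\delta$-envy-free allocation has envy at most $2M\delta$. A $\delta$-Pareto optimal allocation cannot be improved by $2M\delta$ for everyone. Any allocation with both properties is therefore good, and Theorem 4 and Lemma 1 finish the proof. ∎

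### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Replace every item by $Z=\kappa/\delta$ items with the same vector and supply. Take an integral allocation with the stated properties. Averaging over the $Z$ replacements gives a fractional allocation of the original market, with utilities divided by $Z$. Values are below 2, so its envy is at most $2\kappa/Z\le\Delta$.

Suppose some allocation of the original market raised every utility by $\Delta$. Copied to the enlarged market, it raises every utility by $Z\Delta>6$. Treat the three item vectors separately. For each, integrality of bipartite flows gives an integral allocation that respects the supplies and the AMO constraints, and gives everyone at least their fractional quantity rounded down. Each individual loses fewer than three items in total, and so less than 6 in utility. Everyone is still strictly better off, which contradicts Pareto optimality. The averaged allocation is therefore good, and Theorem 4 applies. ∎

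*Proof of Corollary 2.* Draw $N$ individuals independently. For each, choose a grid type with probability equal to its share of the population above, and add uniform noise from $[0,\delta]$. This defines a piecewise constant density. For $L$ a large enough power of $n$, Chebyshev's inequality and a union bound show that all type counts are within a factor $1\pm\delta$ of their means with probability at least $0.99$.

Removing the noise changes the value of any bundle by at most $M\delta$. So an allocation that is $\delta$-envy-free and $\delta$-Pareto optimal in the sampled market is good after the noise is removed. Theorem 4 then yields a solution of $A$ with probability at least $2/3-0.01$. Solutions can be checked, so repetition amplifies this probability. ∎

## B Algorithmic Results

Throughout this appendix, $\bar s=s/N$ denotes the equal share.

### B.1 Proof of Theorem 2

Let $w_j=\min_iv_{ij}$, and write $v_{ij}=w_j(1+e_{ij})$ with $e_{ij}\in[0,\epsilon]$. Let $B=w\cdot\bar s$. Solve
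$$\max\sum_{i,j}w_je_{ij}x_{ij}\quad\text{s.t.}\quad w\cdot x_i=B\ \ \forall i,\qquad\sum_ix_{ij}=s_j\ \ \forall j,\qquad0\le x\le1 .$$
Equal division is feasible. The dual solution gives numbers $\alpha_i$ and $q_j$ such that $\tau_{ij}=\alpha_i+e_{ij}-q_j$ is nonnegative when $x_{ij}>0$ and nonpositive when $x_{ij}<1$.

We first bound these numbers. If some item has $x_{ij}>0$ and $x_{kj}<1$, then $\alpha_k-\alpha_i\le\epsilon$. Such an item exists whenever $x_i\ne x_k$, because $w\cdot x_i=w\cdot x_k$. It also exists if all bundles are equal, since they then equal $\bar s$. In the remaining case we compare $i$ and $k$ through an individual with a different bundle. So the $\alpha_i$ differ by at most $2\epsilon$.

Shift $\alpha$ and $q$ together so that all $\alpha_i\in[0,2\epsilon]$. Every item has an individual with $x_{ij}>0$ and an individual with $x_{ij}<1$. Hence $q_j\in[0,3\epsilon]$ and $|\tau_{ij}|\le3\epsilon$.

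Now set
$$p_j=w_j(1+q_j),\qquad x'_{ij}=\bar s_j+\frac{x_{ij}-\bar s_j}{1+q_j}.$$
Each $x'_{ij}$ lies between $x_{ij}$ and $\bar s_j$, and the column sums are unchanged, so $x'$ is an allocation. Everyone spends the same amount:
$$p\cdot x'_i=p\cdot\bar s+w\cdot(x_i-\bar s)=p\cdot\bar s .$$
We use $p\cdot\bar s$ as the unit of currency.

Let $y$ be any affordable bundle. Since $p\cdot(y-x_i')\le0$,
$$(1+\alpha_i)\,v_i\cdot(y-x'_i)\le\sum_jw_j(\tau_{ij}+\alpha_ie_{ij})(y_j-x'_{ij}).$$
We bound the right side in three parts.

- The sign conditions give $\sum_jw_j\tau_{ij}(y_j-x_{ij})\le0$.
- Since $|x_{ij}-x'_{ij}|\le3\epsilon|x_{ij}-\bar s_j|$, we have $\sum_jw_j\tau_{ij}(x_{ij}-x'_{ij})\le9\epsilon^2\cdot2B$.
- Since $w\cdot y\le p\cdot\bar s\le2B$, we have $\sum_jw_j\alpha_ie_{ij}(y_j-x'_{ij})\le2\epsilon^2\cdot2B$.

So $\bar U_i-v_i\cdot x_i'\le22\epsilon^2B$. The equal share is affordable and worth at least $B$, so $B\le\bar U_i$. This proves the theorem. ∎

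### B.2 Proof of Theorem 3

Let $\zeta=\delta/(4\rho)$. Choose a maximal set of rows of $v$ that are pairwise more than $\zeta$ apart in the sup norm. The rows lie in a ball of radius $\rho$ in a space of dimension at most $d$. By a volume comparison, the set has $K\le(1+2\rho/\zeta)^d$ elements. Replace each row by a chosen row within distance $\zeta$. This changes each value by a factor within $1\pm\zeta$ and leaves $K$ types.

In the rounded market, consider allocations that give equal bundles to individuals of the same type. Let $u_a$ denote the utility of type $a$. With $b=\sum_j\bar s_j$, every such utility is at most $\rho Nb$.

Enumerate the probability vectors $\lambda\in\mathbb R^K$ with denominator $G=\lceil2K\rho N/\zeta\rceil$. For each, maximize $\lambda\cdot u$ by linear programming twice: once over all such allocations, and once over the envy-free ones. Output the envy-free optimum as soon as the two values differ by at most $\zeta b$.

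This happens for some $\lambda$. Average a CEEI within types. The result is envy-free and cannot be strictly improved for all types, so it maximizes $\lambda^*\cdot u$ for some probability vector $\lambda^*$. Some enumerated $\lambda$ is within $K/G$ of $\lambda^*$ in the $\ell_1$ norm. Replacing $\lambda^*$ by $\lambda$ changes every objective value by at most $\zeta b/2$.

It remains to check the output. Equal division gives each type at least $b$, so the output gives some type at least $b/2$. That type's bundle has total quantity at least $b/(2\rho)$. By envy-freeness, every type has utility at least $b/(2\rho)$.

No allocation raises all rounded utilities by more than $\zeta b$, since its average within types would contradict the stopping rule. So every allocation leaves some individual with at most $1+2\rho\zeta$ times their utility in the output. Returning to the true values loses a further factor of at most $(1+\zeta)/(1-\zeta)$. The output is therefore $2\zeta$-envy-free and $4\rho\zeta$-Pareto optimal. The algorithm solves at most $2(G+1)^K$ linear programs. ∎
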